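# Generating Minimal Integral Solutions to Fixed AND-OR Systems of Linear Inequalities: The OR-Degree Bounds the Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\phi$ be a fixed monotone $\vee,\wedge$-formula whose atoms are linear inequalities with non-negative integer coefficients over an integer box. We ask how the time needed to generate $k$ minimal solutions grows with $k$. We show that $k^d$ times a polynomial in the input length suffices, where $d$ is the $\vee$-degree of $\phi$. The number of inequalities affects only the polynomial. For a disjunction of $r$ systems with a fixed number of rows we lower the exponent from $r$ to $\lceil r/2\rceil$, although the number of maximal infeasible vectors can be of order $k^r$. In particular, two such systems admit polynomial delay, with exponential space. Polynomial delay for any formula of $\vee$-degree at least three would solve weighted MAX-CUT on $n$ vertices in time $2^{2n/3}$, up to a polynomial factor. Finally, the best exponent for $r$ such systems and the best exponent for the $r$-SUM problem differ by $o(r)$.

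## 1 Introduction

Let

$$\sum_{j=1}^n a_{ij}x_j\ \ge\ t_i,\qquad i=1,\dots,m, \tag{1}$$

be inequalities with non-negative integer coefficients and right-hand sides. The vector $x$ ranges over a box $\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}$, where some $c_j$ may be infinite. Given a monotone formula $\phi(Y_1,\dots,Y_m)$, call $x$ *feasible* if $\phi$ holds when $Y_i$ is the truth value of the $i$th inequality at $x$. We write $\mathcal F_\phi$ for the set of minimal feasible vectors and $L$ for the binary length of the input.

An algorithm *generates $\mathcal F_\phi$ in time $T(k)$* if, for every $k\ge1$, within $T(k)$ steps it has either output $k$ distinct members of $\mathcal F_\phi$, or output all of them and halted. All algorithms in this paper are deterministic.

Lawler, Lenstra and Rinnooy Kan [14] posed the generation problem for the conjunction and for the disjunction of (1). Boros, Elbassioni, Gurvich, Khachiyan and Makino [5] solved the first in incremental quasi-polynomial time. They showed that the second is NP-hard in general and incrementally polynomial for fixed $m$.

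Arbitrary formulae were treated by Boros, Elbassioni, Gurvich and Khachiyan [4]. They form the *evaluation polynomial* $P_\phi$ by reading $\wedge$ as addition and $\vee$ as multiplication, and obtain incremental quasi-polynomial time when $\deg P_\phi$ is bounded. Their method, joint generation, lists maximal infeasible vectors along with minimal feasible ones. They prove that $k$ solutions are accompanied by at most $P_\phi(nk,\dots,nk)$ such by-products. Each step solves a dualization problem, for which the best known bounds are super-polynomial [10, 24].

The degree therefore controls the number of by-products. Does it also control the exponent of $k$ in the running time? And must the by-products be paid for at all? We study these questions for a fixed formula. Since $k$ can be exponential in $L$, its exponent is the main measure of efficiency in this setting.

Define the *$\vee$-degree* $d(\phi)$ as the largest size of a clause in the irredundant conjunctive normal form of $\phi$. By induction on the formula, $d(\phi)\le\deg P_\phi$, with equality if no atom is repeated.

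**Theorem 1** *For every monotone formula $\phi$ of $\vee$-degree $d$ over the $m$ inequalities (1), the set $\mathcal F_\phi$ can be generated in time $k^{d}L^{O(dm^2)}$.*

Thus a fixed number of conjunctions, however large, does not increase this bound on the exponent of $k$.

A method that lists all maximal infeasible vectors cannot have a smaller exponent. To see this, take $d$ disjoint blocks of $2h$ binary variables, and require more than $h$ ones in some block. There are $k=d\binom{2h}{h+1}$ minimal solutions and $\binom{2h}{h}^d\ge(k/d)^d$ maximal infeasible vectors.

Nevertheless, we can do better for the systems of disjunctive programming [3],

$$(A^1x\ge t^1)\ \vee\ \cdots\ \vee\ (A^rx\ge t^r),\qquad x\in\mathcal C. \tag{2}$$

These have $\vee$-degree $r$ and include the above example.

**Theorem 2** *If (2) consists of $m$ inequalities of the form (1) in total, then its minimal solutions can be generated in time $k^{\lceil r/2\rceil}L^{O(rm^2)}$. For $r=2$ and fixed $m$, they can be generated with polynomial delay.*

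Both algorithms may use exponential space. For formulae mixing the two connectives we know of no earlier polynomial bound in which the exponent of $k$ is independent of $m$. We also know of no earlier bound with exponent below the $\vee$-degree.

## 2 Our approach and further results

We use neither dualization nor maximal infeasible vectors. As in the classical algorithms for one inequality [14, 19], we fix heavy variables before light ones. Each inequality orders the binary digits of $x$ by weight, and a partial solution fixes an initial segment of each of the $m$ orders.

We complete a partial solution by rounding a basic solution of a linear program, as is customary for multidimensional knapsack problems [11], and then delete superfluous digits. The result retains, up to $O(m)$ digits, the segment of every inequality that it still satisfies. It may lose the other segments, and we cannot choose which ones.

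For (2), the result always retains the segments of one of the $r$ systems. We therefore grow one search tree per system, and combine the trees by the meet-in-the-middle method [13]. For a general formula, a fixed point argument leads to each solution through partial solutions in which every segment is retained by a $1/d$ fraction of the nearby completions. Shearer's inequality [8] then bounds the number of these partial solutions.

Before giving the details, we examine how far the exponents might be lowered. Say that a fixed formula $\phi$ *admits exponent* $e\ge1$ if $\mathcal F_\phi$ can be generated in time $k^e\,\mathrm{poly}(L)$. Polynomial delay implies exponent 1.

Lower bounds on such exponents were obtained for padded satisfiability by Capelli and Strozecki [7], and for transversals of hypergraphs of bounded rank by Mary [16]. They assume forms of the Exponential Time Hypothesis. Recent preprints report refutations of several hypotheses of this kind [1, 25], so we state our converse results as reductions and assume no hypothesis.

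**Theorem 3** *Let $q\ge3$. If some formula of $\vee$-degree at least $\binom q2$ admits exponent $e$, even for binary variables only, then MAX-CUT on $n$ vertices with arbitrary non-negative integer weights can be solved in time $2^{2en/q}$, up to a polynomial factor.*

In particular, polynomial delay for a disjunction of three inequalities would give time $2^{2n/3}$. To our knowledge no such algorithm is known. Williams' algorithm [23] approaches this bound only for small weights, and only if the matrix multiplication exponent is 2.

Our results leave polynomial delay undecided for formulae of $\vee$-degree 2 with more than two prime implicants, such as the majority of three inequalities. For these we prove only exponent 2.

For (2) there are reductions in both directions. In *$r$-SUM* we are given $r$ sets of at most $M$ integers of absolute value less than $2^\beta$, and ask whether one number can be taken from each set so that the sum is zero. Let $\sigma_r$ be the infimum of all $s\ge1$ for which this can be decided in time $M^s\,\mathrm{poly}(\beta)$, and put $\gamma=\inf_r\sigma_r/r$. Let $e_r$ be the infimum of all $e$ such that every fixed formula of the shape (2) admits exponent $e$.

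**Theorem 4** *For all $r\ge2$ we have $\gamma r\le e_r\le\sigma_r+1$. Both $e_r/r$ and $\sigma_r/r$ tend to $\gamma$. Moreover, if $Y_1\vee\dots\vee Y_{r-1}\vee(Y_r\wedge Y_{r+1})$ admits exponent $e$, then SUBSET SUM with $n$ items can be solved in time $2^{en/r}$, up to a polynomial factor.*

Polynomial delay for three systems would thus give time $2^{n/3}$ for SUBSET SUM. The classical bound $2^{n/2}$ [13] has only recently been improved, by randomized algorithms reaching $2^{0.49n}$ [15, 18].

Both theorems use the following lemma.

**Lemma 1** *Consider the system*

$$w^\ell x=b_\ell\quad(\ell=1,\dots,r),\qquad u^ix\ge\tau_i\quad(i\in I),\qquad x\in\{0,1\}^n, \tag{3}$$

*with non-negative integer data and $I\neq\emptyset$. Suppose that each inequality $w^\ell x\ge b_\ell+1$ has at most $K$ minimal binary solutions. Then (3) can be decided by generating at most $rK+1$ minimal solutions of a system of the shape $Y_1\vee\dots\vee Y_{r-1}\vee\bigwedge_{i\in I}Z_i$, constructible in polynomial time.*

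**Proof.** Put $R=1+\sum_\ell b_\ell+\sum_i(\tau_i+u^i\mathbf 1)$. For $\ell<r$ let $Y_\ell$ be $w^\ell x\ge b_\ell+1$, and let $Z_i$ be

$$R^2w^rx+R\sum_{\ell<r}w^\ell x+u^ix\ \ge\ R^2b_r+R\sum_{\ell<r}b_\ell+\tau_i .$$

Say that $x$ *overshoots* if $w^\ell x>b_\ell$ for some $\ell\le r$. Every such $x$ is feasible; for $\ell=r$ this follows from $R^2\ge R\sum_{\ell<r}b_\ell+\tau_i$.

If $x$ does not overshoot but violates an equation of (3), then it violates every $Z_i$, since $R>u^i\mathbf 1$. Hence a vector that does not overshoot is feasible exactly when it solves (3).

A minimal feasible vector that overshoots is a minimal solution of some $w^\ell x\ge b_\ell+1$, so there are at most $rK$ of these. If $x$ solves (3), then a minimal feasible vector below $x$ does not overshoot, and so solves (3) too. Thus (3) is solvable if and only if a solution occurs among the first $rK+1$ outputs, or among all outputs if there are fewer. □

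**Proof of Theorem 3.** Put $r=\binom q2$. Choose a largest clause of the irredundant conjunctive normal form, and make every inequality outside it identically true. Make all but $r$ of the inequalities in the clause identically false. What remains is a disjunction of $r$ arbitrary inequalities, so Lemma 1 applies with $|I|=1$.

Following [23], split the vertices into $q$ groups of size at most $\lceil n/q\rceil$. Assign each edge to a pair of groups containing both its ends. This partitions the edge set $E$ into $r$ classes. For an edge $f=\{j,j'\}$ introduce auxiliary binary variables $y_f,y'_f$ and the equation

$$x_j+x_{j'}+y_f+2y'_f=2 .$$

For each value of $(x_j,x_{j'})$ it has exactly one solution, in which $y_f=1$ if and only if $x_j\ne x_{j'}$.

The left-hand sides are at most 5. Hence the equations of class $\ell$ are equivalent to their sum with multipliers $1,6,6^2,\dots$, which we take as $w^\ell x=b_\ell$. A cut of weight at least $\tau$ is then expressed by one inequality in the $y_f$.

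It remains to bound $K$. The auxiliary coefficients in $w^\ell$ are $1,2,6,12,36,72,\dots$. Each properly divides the next, so their subset sums are distinct. Consider two minimal solutions of $w^\ell x\ge b_\ell+1$ with the same vertex variables and the same lightest nonzero auxiliary variable, of coefficient $\omega$. Their values lie in $[b_\ell+1,b_\ell+\omega]$ and are congruent modulo $\omega$. The values are therefore equal, and so are the solutions.

Counting also the solutions with no nonzero auxiliary variable, we can take $K=2^{2\lceil n/q\rceil}(2|E|+1)$. Lemma 1 and binary search on $\tau$ finish the proof. □

**Proof of Theorem 4.** We prove $e_r\le\sigma_r+1$ at the end of Section 3, and the other statements here.

Suppose that the variables of a binary equation $ux=\tau$, with $u\ge0$, are split into $r$ blocks. Require exactly $b_\ell$ ones in block $\ell$, and put $u^*=\max_j u_j$. Under these requirements the equation is equivalent to

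$$ux\ge\tau,\qquad (u^*\mathbf 1-u)x\ \ge\ \max\Big\{0,\ u^*\sum_\ell b_\ell-\tau\Big\}.$$

Lemma 1 applies with $|I|=2$, where $K$ is the largest number of $(b_\ell+1)$-subsets of a block $\ell$. For SUBSET SUM, use blocks of size at most $\lceil n/r\rceil$ and try all $b_1,\dots,b_r$. Then $K\le2^{\lceil n/r\rceil}$, which gives the last statement.

For $rh$-SUM with $h$ fixed, add $2^\beta$ to every number and introduce one binary variable per number. Choosing one number from each set, with the required sum, is expressed by $rh+1$ equations. Pack them as digits in a large base into one equation with coefficients of $O(\beta+\log M)$ bits. Let each block consist of $h$ sets, and put $b_\ell=h$. Then $K\le(hM)^{h+1}$.

For every $e>e_r$ we obtain $\sigma_{rh}\le(h+1)e+C$, where $C$ does not depend on $h$. Dividing by $rh$ and letting $h$ grow gives $\gamma\le e/r$. Hence $\gamma r\le e_r$.

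Finally, for $r\ge r_0$, merging the $r$ sets into $r_0$ sumsets shows that $\sigma_r\le\lceil r/r_0\rceil\sigma_{r_0}$. Hence $\sigma_r/r\to\gamma$, and the two bounds on $e_r$ give $e_r/r\to\gamma$. □

## 3 Main lemmas

### Partial solutions and their completions

No coordinate of a minimal solution exceeds $\max_i t_i$, so we may replace each infinite $c_j$ by this number. We also delete variables with $c_j=0$.

Write $A=(a_{ij})$, and put

$$s_i(x)=\sum_ja_{ij}x_j-t_i,\qquad Q(x)=\{i\mid s_i(x)\ge0\}.$$

Call $Q\subseteq[m]$ *true* if it meets every clause of the irredundant conjunctive normal form of $\phi$. Thus $x$ is feasible if and only if $Q(x)$ is true.

Let $V=\{(j,b)\mid 0\le b\le\lfloor\log_2c_j\rfloor\}$ be the set of *bits*, and let $N=|V|\le L^{O(1)}$. We identify $x\in\mathcal C$ with the set of bits equal to one in its binary expansion. Then $\mathcal C$ is closed under subsets, and $x\subseteq y$ implies $x\le y$.

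The bit $v=(j,b)$ has weight $w_i(v)=2^ba_{ij}$ in inequality $i$. For each $i$, order $V$ by non-increasing $w_i$, breaking ties in favor of larger $b$. Let $W_i(h)$ consist of the first $h$ bits in this order, and let $\theta_i(h)$ be the weight of the $h$th. Define $\nu(x)\in\{0,\dots,N\}^m$ by

$$W_i(\nu_i(x))=\{v\in V\mid w_i(v)>s_i(x)\}.$$

A feasible vector is *reduced* if none of its proper subsets is feasible. A reduced vector need not be minimal, but the next lemma shows that this costs little.

**Lemma 2** *For each $x\in\mathcal F_\phi$ there are at most $(N+1)^m$ reduced vectors $g\ge x$.*

**Proof.** We show that $x$ and $\nu(g)$ determine $g$. Call a bit $v$ *essential* if $\{i\mid w_i(v)\le s_i(g)\}$ is not true. The essential bits depend only on $\nu(g)$. Every bit of $g$ is essential, since $g$ is reduced.

If variable $j$ has no essential bit, then $g_j=0$. Otherwise let $(j,b)$ be its lowest essential bit, so that $2^b$ divides $g_j$. If $x_j\le g_j-2^b$, then $g-2^b\mathbf e^j\ge x$ is feasible, where $\mathbf e^j$ is the $j$th unit vector. This contradicts the essentiality of $(j,b)$. Therefore $g_j=2^b\lceil x_j/2^b\rceil$. □

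For a box $[x^-,x^+]$ and $S\subseteq[n]$, the *$S$-corner* has coordinates $x^+_j$ for $j\in S$ and $x^-_j$ for $j\notin S$. We need only a few corners.

A *basis* is a maximal set $J\subseteq[n]$ for which the columns $A_j$, $j\in J$, are linearly independent. For $j\notin J$, let $y^{J,j}$ be the unique vector in the kernel of $A$ that is supported on $J\cup\{j\}$ and has $j$th coordinate 1. Put

$$S_J=J\cup\{j\notin J\mid\text{the first nonzero coordinate of }y^{J,j}\text{ is positive}\}.$$

There are at most $(n+1)^m$ bases, and all the sets $S_J$ can be computed in time $L^{O(m)}$.

**Lemma 3** *For every box $[x^-,x^+]$ and every point $x$ in it, there is a basis $J$ whose $S_J$-corner $z$ satisfies*

$$0\ \le\ A(z-x)\ \le\ \sum_{j\in J}(x^+_j-x^-_j)A_j .$$

**Proof.** Maximize $\sum_j\varepsilon^j\zeta_j$ subject to $A\zeta=Ax$ and $x^-\le\zeta\le x^+$. This program is feasible and bounded, so it has an optimal basis $J$. In the corresponding solution $\zeta$, a nonbasic variable is at its upper bound if its reduced cost is positive, and at its lower bound if that cost is negative.

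The reduced cost of $j\notin J$ is $\sum_{j'}\varepsilon^{j'}y^{J,j}_{j'}$. For small enough $\varepsilon>0$, and for all $J$ and $j$, it has the sign of the first nonzero coordinate of $y^{J,j}$. Hence $\zeta$ agrees with $z$ outside $J$, and

$$A(z-x)=A(z-\zeta)=\sum_{j\in J}(x_j^+-\zeta_j)A_j .$$

The claim follows because $A\ge0$. □

For $p\in\{0,\dots,N\}^m$ put $W(p)=\bigcup_iW_i(p_i)$. A *state* is a pair $(p,U)$ with $U\in\mathcal C$ and $U\subseteq W(p)$.

The bits of a variable that lie in $W(p)$ are its leading bits. Consequently $\{x\in\mathcal C\mid x\cap W(p)=U\}$ is an integer box. Its $j$th side runs from $U_j$ to $\min\{c_j,U_j+2^{f_j}-1\}$, where $f_j$ is the number of bits of variable $j$ outside $W(p)$.

A *witness* for the state is a feasible $S_J$-corner $z$ of this box, for some basis $J$, such that

$$s_i(z)<(2m+1)\,\theta_i(p_i)\qquad\text{whenever }p_i>0. \tag{4}$$

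The state is *live* if it has a witness. This can be tested in time $L^{O(m)}$.

To *report* a solution means to output it unless it has been output before. To *evaluate* a live state, we do the following.

1. Take the first witness in a fixed order of the bases.
2. Delete its bits greedily, in a fixed order, to obtain a reduced vector $g(p,U)$.
3. Lower the coordinates of $g(p,U)$ one at a time by binary search, and report the resulting member of $\mathcal F_\phi$.

Let $\mathcal G$ be the set of vectors $g(p,U)$ from the evaluations completed so far. If at most $k$ solutions have been output, Lemma 2 gives

$$|\mathcal G|\le k(N+1)^m. \tag{5}$$

**Lemma 4**

*(a) If $x$ is feasible and $p\le\nu(x)$, then the state $(p,x\cap W(p))$ is live.*

*(b) If $(p,U)$ is live, $g=g(p,U)$ and $i\in Q(g)$, then $g$ and $U$ differ in at most $2m$ bits of $W_i(p_i)$.*

*(c) If $x\in\mathcal F_\phi$ and $\{i\mid p_i=\nu_i(x)\}$ is true, then $x\subseteq W(p)$.*

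**Proof.** (a) Apply Lemma 3 to $x$ and the box of the state. The resulting corner $z$ is feasible, since $Az\ge Ax$.

Let $p_i>0$ and $\theta=\theta_i(p_i)$. We have $s_i(x)<\theta$ because $p_i\le\nu_i(x)$. If $f_j>0$, the bit $(j,f_j-1)$ lies outside $W_i(p_i)$, so $2^{f_j}a_{ij}\le2\theta$. Each of the at most $m$ basic variables therefore contributes at most $2\theta$ to row $i$ of the bound in Lemma 3. This proves (4).

(b) Assume $p_i>0$. The witness $z$ agrees with $U$ on $W_i(p_i)$, and $g\subseteq z$. If $2m+1$ bits of $W_i(p_i)$ had been deleted, (4) would give $s_i(g)<0$.

(c) Let $v\in x$. Since $x\setminus\{v\}$ is infeasible, it violates an inequality $i$ with $p_i=\nu_i(x)$. Then $w_i(v)>s_i(x)$, that is, $v\in W_i(p_i)$. □

### Balanced paths

For $p\in\mathbb Z_+^m$ let $D(p)=\{p'\in\mathbb Z_+^m\mid p-p'\in\{0,1\}^m\}$. Suppose that each $p'\in D(p)$ has a label $Q_{p'}\subseteq[m]$. Call $p$ *balanced* if some probability distribution of $p'$ over $D(p)$ satisfies

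$$\Pr[\,i\in Q_{p'}\,]\ge1/d\qquad\text{for all $i$ with }p_i>0. \tag{6}$$

The point $0$ is always balanced.

The next lemma is in the spirit of Gale's multidimensional Hex theorem [12]. Its proof uses the device by which Browder's theorem on connected sets of fixed points [6] is derived from Brouwer's theorem [20].

**Lemma 5** *Let $\phi$ have $\vee$-degree $d$, let $\nu\in\mathbb Z_+^m$, and label every integer point $p$ of $[0,\nu]$ by a true set $Q_p$. Then $[0,\nu]$ contains a sequence of balanced points $0=p^0,p^1,\dots,p^T$ such that consecutive points are at $\ell_\infty$-distance at most 1 and $\{i\mid p^T_i=\nu_i\}$ is true.*

**Proof.** For an unbalanced point, the largest attainable value of the smallest probability in (6) is less than $1/d$. There are finitely many points, so we can choose $\eta\in(0,1/d)$ above all these values.

Let $\Omega$ be the real box $[0,\nu]$. Given $\xi\in\Omega$, round its coordinates independently up or down, preserving their expectations. Let $\pi_i(\xi)$ be the probability that the label of the rounded point contains $i$. The functions $\pi_i$ are continuous. Since all labels are true, every clause contains an $i$ with $\pi_i(\xi)\ge1/d$. Put

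$$Z=\{\xi\in\Omega\mid\pi_i(\xi)\ge\eta\text{ whenever }\xi_i>0\}.$$

The rounded point lies in $D(\lceil\xi\rceil)$. By the choice of $\eta$, the point $\lceil\xi\rceil$ is balanced for every $\xi\in Z$.

Let $Z_0$ consist of those $\xi\in Z$ for which $\lceil\xi\rceil$ can be reached from $0$ through balanced points by steps of $\ell_\infty$-length at most 1. Then $0\in Z_0$. Points at distance less than 1 have ceilings at distance at most 1, so $\operatorname{dist}_\infty(\xi,Z_0)\ge1$ for all $\xi\in Z\setminus Z_0$.

Define $\lambda(\xi)=\eta+\operatorname{dist}_\infty(\xi,Z_0)$. Map $\xi$ to the coordinatewise projection of $\xi+\pi(\xi)-\lambda(\xi)\mathbf 1$ onto $\Omega$. This map is continuous, so by Brouwer's theorem it has a fixed point $\xi$. At this point,

$$\xi_i>0\ \Rightarrow\ \pi_i(\xi)\ge\lambda(\xi),\qquad\qquad \xi_i<\nu_i\ \Rightarrow\ \pi_i(\xi)\le\lambda(\xi).$$

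The first implication gives $\xi\in Z$. If $\xi\notin Z_0$, then $\lambda(\xi)>1$, and the same implication forces $\xi=0\in Z_0$, a contradiction. Hence $\xi\in Z_0$ and $\lambda(\xi)=\eta<1/d$.

By the second implication, every clause contains an $i$ with $\xi_i=\nu_i$. A sequence reaching $\lceil\xi\rceil$ therefore has the required properties. □

We also use Shearer's inequality [8] in the fractional form familiar from size bounds for joins [2]. Let $\mathcal U\subseteq2^W$. Let sets $X\subseteq W$ carry weights $\alpha_X\ge0$ such that each element of $W$ lies in sets of total weight at least 1. Then

$$|\mathcal U|\le\prod_X\big|\{U\cap X\mid U\in\mathcal U\}\big|^{\alpha_X}. \tag{7}$$

**Proof of Theorem 1.** Two states $(p,U)$ and $(p',U')$ are *neighbors* if $\|p-p'\|_\infty\le1$ and $U,U'$ agree on $W(p)\cap W(p')$. Since $|W(p')\setminus W(p)|\le m$, a state has at most $6^m$ neighbors.

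To *inspect* a state $(p,U)$, report $U$ if it belongs to $\mathcal F_\phi$, and evaluate every live state among

$$(p',U\cap W(p')),\qquad p'\in D(p).$$

Call $(p,U)$ *good* if all these states are live and $p$ is balanced for the labels $Q_{p'}=Q\big(g(p',U\cap W(p'))\big)$. Balance is tested by a linear program with at most $2^m$ variables. An inspection thus takes time $L^{O(m)}$.

The algorithm inspects $(0,\emptyset)$. It then inspects, once each, all neighbors of the good states it finds, until none is left.

*Completeness.* Let $x\in\mathcal F_\phi$. By Lemma 4(a), we can label each $p\le\nu(x)$ by the true set $Q\big(g(p,x\cap W(p))\big)$. Take the sequence of Lemma 5 with $\nu=\nu(x)$. The states $(p^h,x\cap W(p^h))$ are good, and consecutive ones are neighbors, so all are inspected. By Lemma 4(c) the last one is $(p^T,x)$. Hence $x$ is reported.

*Running time.* Consider a moment between inspections at which at most $k$ solutions have been output. We count the good states found so far.

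By Carathéodory's theorem, applied to the incidence vectors of the labels, each good state has a set $\mathcal Q$ of at most $m+1$ labels that supports a distribution satisfying (6). Choose one such set for each good state, and classify the states by $(p,\mathcal Q)$. There are at most $(N+1)^m2^{m(m+1)}$ classes.

Fix a class, and let $\mathcal U$ be the family of its sets $U$. Fix one distribution $\alpha$ on $\mathcal Q$ satisfying (6); this condition involves only $p$ and $\mathcal Q$. For $Q\in\mathcal Q$ put $X_Q=\bigcup_{i\in Q}W_i(p_i)$. With the weights $d\alpha_Q$, every bit of $W(p)$ lies in sets $X_Q$ of total weight at least 1.

Let $U\in\mathcal U$ and $Q\in\mathcal Q$. Then $Q=Q(g)$ for some $g=g(p',U\cap W(p'))\in\mathcal G$ with $p'\in D(p)$. For $i\in Q$, Lemma 4(b) and $p_i\le p'_i+1$ show that $U$ and $g$ differ in at most $2m+1$ bits of $W_i(p_i)$. Hence $U\cap X_Q$ takes at most $|\mathcal G|(N+1)^{m(2m+1)}$ values. Now (7) and (5) give

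$$|\mathcal U|\le\Big(|\mathcal G|\,(N+1)^{m(2m+1)}\Big)^d\le k^dL^{O(dm^2)}.$$

Summing over the classes gives a bound of the same form on the number of good states. Apart from the first inspection, there are at most $6^m$ inspections per good state. The theorem follows. □

### Disjunctions of systems

**Proof of Theorem 2.** The case $r=1$ is covered by Theorem 1, so let $r\ge2$. Let $T_1,\dots,T_r$ be the partition of $[m]$ into the rows of the $r$ systems. The algorithm runs one *phase* for each $\nu\in\{0,\dots,N\}^m$.

Fix a phase. For $\ell\in[r]$ and $0\le h\le N$, let $p^{\ell,h}$ have coordinates $\min\{h,\nu_i\}$ for $i\in T_\ell$, and $0$ elsewhere. Put $W^{\ell,h}=W(p^{\ell,h})$.

The nodes of *tree $\ell$* are the pairs $(h,U)$ with $U\in\mathcal C$ and $U\subseteq W^{\ell,h}$. The children of $(h,U)$ are the nodes $(h+1,U')$ with $U'\cap W^{\ell,h}=U$. A node has at most $2^m$ children, and none if $h=N$. For each tree we maintain a set of nodes, its *front*, which initially contains only the root.

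Consider a tuple of nodes $(h_\ell,U^\ell)$, one from each front. It is *consistent* if any two sets $U^\ell,U^{\ell'}$ agree on $W^{\ell,h_\ell}\cap W^{\ell',h_{\ell'}}$. A consistent tuple defines the state

$$(p,U)=\Big(\sum_\ell p^{\ell,h_\ell},\ \bigcup_\ell U^\ell\Big).$$

To check that $U\in\mathcal C$, assign each variable $j$ to an index $\ell$ for which $W^{\ell,h_\ell}$ contains the most bits of $j$. These sets of bits are nested, so $U_j=U^\ell_j\le c_j$.

The tuple is *active* if it is consistent and its state is live. While an active tuple exists, the phase takes one and performs the following step.

1. Evaluate its state, obtaining $g$.
2. Choose $\ell$ with $T_\ell\subseteq Q(g)$. This is possible because $g$ is feasible.
3. Report $U^\ell$ if it belongs to $\mathcal F_\phi$, and replace $(h_\ell,U^\ell)$ in front $\ell$ by its children.

The trees are finite, so the phase ends.

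*Completeness.* Let $x\in\mathcal F_\phi$, and consider the phase $\nu=\nu(x)$. The nodes $(h,x\cap W^{\ell,h})$ form a path from the root to a leaf of tree $\ell$. Until one of these $r$ leaves is removed, each front contains a node of its path, and these nodes form an active tuple by Lemma 4(a). So one of the leaves is eventually removed. By Lemma 4(c) it is $(N,x)$, and $x$ is reported.

*Number of nodes.* By Lemma 4(b), the set in a removed node $(h,U)$ of tree $\ell$ differs in at most $2m^2$ bits from $g\cap W^{\ell,h}$ for some $g\in\mathcal G$. By (5), as long as at most $k$ solutions have been output, the number of nodes that have entered the fronts in any one phase is at most

$$M=k\,L^{O(m^2)}. \tag{8}$$

This also bounds the number of steps in the phase.

*Recognizing active tuples.* A *type* consists of depths $h_1,\dots,h_r$, a basis $J$, and an index $\ell_0\in[r]$. There are $L^{O(m)}$ types.

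Fix a type, and let $z$ be the $S_J$-corner for a consistent tuple with these depths. The assignment of variables made above depends only on the depths. If variable $j$ is assigned to $\ell$, then $z_j$ depends only on $U^\ell$. Therefore $Az=\sum_\ell y^\ell(U^\ell)$ for efficiently computable vectors $y^\ell(U^\ell)\in\mathbb Z_+^m$. The corner $z$ is a witness satisfying system $\ell_0$ if and only if

$$\sum_\ell y^\ell_i(U^\ell)\ge t_i\quad(i\in T_{\ell_0}),\qquad\quad \sum_\ell y^\ell_i(U^\ell)<t_i+(2m+1)\theta_i(p_i)\quad(p_i>0). \tag{9}$$

Thus a tuple is active exactly when it is consistent and satisfies (9) for some type with its depths.

A *left half* is a consistent choice of nodes from the first $\lceil r/2\rceil$ fronts. A *right half* is such a choice from the other fronts. Two halves are *partners* if together they form an active tuple.

For a fixed type, two halves are consistent exactly when they have the same trace on the bits fixed by both sides. Given one half, (9) confines the partial sum $\sum y^\ell(U^\ell)$ of the other to an axis-parallel box.

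All partial sums lie in $[0,2^\beta)^m$ for some $\beta=L^{O(1)}$. An integer point of this cube lies in $(\beta+1)^m$ products of dyadic intervals, and an integer box in it is a union of at most $(2\beta)^m$ such products. For every type matching its depths, store each current half in a dictionary under all keys

$$(\text{type},\ \text{side},\ \text{trace},\ \text{dyadic product containing its partial sum}).$$

The keys have polynomial length. Inserting a half, deleting it, and finding a partner if one exists each take time $L^{O(m)}$.

*Finding active tuples.* When a node enters a front, form all new halves containing it, insert them in the dictionary, and append them to a queue. When a node is removed, delete the halves containing it from both structures.

Repeatedly search for a partner of the first half in the queue. If one is found, perform a step on the resulting tuple. If none is found, remove the half from the queue but keep it in the dictionary.

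When the queue is empty, there is no active tuple. Indeed, if two current halves were partners, the one inserted later could not have had an unsuccessful search.

Each choice of nodes for a half is examined once, when its last node enters a front. Hence at most $2M^{\lceil r/2\rceil}$ choices are examined in a phase. Each search either causes a step or removes a half from the queue. By (8), the total time over all phases is $k^{\lceil r/2\rceil}L^{O(rm^2)}$.

For $r=2$ and fixed $m$, this bound is $kP(L)$ for a polynomial $P$. Storing the solutions and releasing one every $P(L)$ steps gives polynomial delay, as in [7]. □

**Proof of the upper bound in Theorem 4.** Run the same algorithm, but find each active tuple by solving instances of $r$-SUM.

Fix a type. Consistency consists of $\binom r2$ equations between binary encodings of traces. Each of the at most $2m$ inequalities in (9) can be written as $\sum_\ell u_\ell\ge0$. Here $u_\ell$ is an integer depending only on node $\ell$, and $|u_\ell|<2^\beta$ for some $\beta=L^{O(1)}$.

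We replace these inequalities by equations, using the scaling idea of [17, 22]. Put $\Delta_b=\sum_\ell\lfloor u_\ell/2^b\rfloor$. Then

$$\sum_\ell u_\ell\ge0\quad\Longleftrightarrow\quad\Delta_b\in\{0,\dots,r\}\text{ for some }b\in\{0,\dots,\beta\}.$$

The implication from right to left follows from $\sum_\ell u_\ell\ge2^b\Delta_b$. For the converse, take the largest $b\le\beta$ with $\Delta_b\ge0$. If $b=\beta$, then $\Delta_b=0$. Otherwise $\Delta_b\le2\Delta_{b+1}+r<r$.

Try all values of $b$ and $\Delta_b$ for every inequality. For fixed $m$ there are polynomially many choices. Each choice leaves a constant number of equations that are additive over the $r$ nodes. Packing them in a sufficiently large base gives one $r$-SUM instance, with at most $M$ numbers per set, each of polynomial length. If it is solvable, repeatedly halving the sets finds a solution with $O(r\log M)$ further calls.

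A phase needs at most $M+1$ such searches. By (8), the formula admits exponent $s+1$ for every $s>\sigma_r$. □

## 4 Applications

**Minimal covers and forbidden sets.** Suppose that job $j$ uses $a_{ij}$ units of resource $i$. A set of jobs is *forbidden* if it exceeds the capacity of some resource. Minimal forbidden sets, which are also the minimal covers of a multidimensional knapsack, are used in resource-constrained scheduling [21]. For a fixed number $m$ of resources, Theorem 2 generates them with exponent $\lceil m/2\rceil$, and with polynomial delay for two resources. By Theorem 3, polynomial delay for three resources would give time $2^{2n/3}$ for weighted MAX-CUT, up to a polynomial factor.

**Chance constraints.** Take a fixed number of equally likely scenarios, each a system of a fixed number of inequalities (1). Require a solution to fail in at most $f$ scenarios, where $f$ is less than their number. A clause consists of one row from each of $f+1$ scenarios. Theorem 1 therefore generates the minimal integer solutions with exponent $f+1$, independently of the numbers of scenarios and rows.

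**Maximal infeasible vectors.** For finite $c$, the substitution $x\mapsto c-x$ turns the negation of each inequality (1) into an inequality of the same form. It maps the maximal infeasible vectors for $\phi$ to the minimal feasible vectors for the formula with $\vee$ and $\wedge$ interchanged. For fixed $\phi$ they can thus be generated with exponent equal to the largest size of a prime implicant of $\phi$. For (2) this is the largest number of rows in one system.

**Voting games.** In a monotone Boolean combination of weighted voting games [9], the minimal winning coalitions form a set $\mathcal F_\phi$. The qualified majority rule of the Council of the European Union has the shape $(Y_1\wedge Y_2)\vee Y_3$. Both this formula and its dual $(Y_1\wedge Y_3)\vee(Y_2\wedge Y_3)$ are disjunctions of two systems. By Theorem 2, for all games of this shape the minimal winning coalitions and the maximal losing coalitions can each be generated with polynomial delay.
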